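\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\nul}{nul}

\begin{document}
\title[Minimal codewords near rate one half]{The maximum number of minimal codewords in a binary code of rate near one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M(n,k)$ be the largest number of minimal codewords in a binary linear $[n,k]$ code. We prove that $M(n,k)\sim 2^{k-n}\sum_{w\le n-k+1}\binom nw$ when $k\to\infty$ and $k\le n/2+o(n)$. In particular $M(2k,k)\sim 2^{k-1}$. At higher rates, provided $n-k\to\infty$, we give explicit upper and lower bounds whose ratio is asymptotically less than $3.47$ and tends to $1$ as the rate decreases to $1/2$.
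\end{abstract}

\maketitle

\section{Introduction}
Let $C$ be a binary linear $[n,k]$ code, and write $r=n-k$ throughout. A nonzero word of $C$ is {\bf minimal} when no other nonzero word of $C$ has its support inside the support of that word. Such words describe access structures in secret sharing \cite{AB} and Voronoi neighbors in decoding \cite{A}. How many can there be? We write $M(C)$ for their number and $M(n,k)$ for the largest value of $M(C)$ over all $[n,k]$ codes.

Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AADST1} proved that
\begin{equation}\label{old}
M(n,k)\le M(n-1,k-1)+\binom{n-1}{k-1},
\end{equation}
and deduced the matroid bound $M(n,k)\le\binom n{k-1}$ of \cite{DSL}. They compared it with the trivial bound $2^k-1$ and with Agrell's bound $2^kn/(2k-n-2)^2$, valid for $2k>n+2$ \cite{A}. Dela Cruz and Kurz \cite{DK} later found $M(k+2,k)$ and improved the leading coefficient of the matroid bound for fixed $r$. Fu \cite{Fu} recently showed that $M(C)$ is at most $2/(r+1)$ times the number of information sets if $C$ has minimum distance at least $3$ and no zero coordinate. In the other direction there is the random coding bound of Ashikhmin and Barg \cite{AB}. It gives $M(n,k)\sim 2^k$ at fixed rates below $1/2$. At fixed rates between $1/2$ and $1$ it is exponentially smaller than the upper bounds on $M(n,k)$ just listed; see \cite{AADST2}.

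We show that the random coding bound stays asymptotically exact through the whole transition at rate $1/2$:
$$M(n,k)\sim 2^{-r}\sum_{w=0}^{r+1}\binom nw\qquad\text{if } k\to\infty \text{ and } k\le \frac n2+o(n).$$
Thus, if $(2k-n)/\sqrt n\to x$, then $M(n,k)/2^k\to\Phi(-x)$, where $\Phi$ is the standard normal distribution function. The trivial and Agrell bounds give only $1$ for $x\le1$ and $x^{-2}$ for $x>1$.

This follows from a pair of bounds valid whenever $k$ and $r$ both tend to infinity. At fixed rates above $1/2$ our upper bound divides the matroid bound by a factor of order $2^r$, and it is within a factor $3.47$ of the truth. We do not determine the exact constant at those rates. We do show that for odd $r$ it is not the random coding constant, because even codes do better.

The proof shortens the code until $2k-n\sim\sqrt n$, and then proves a local limit estimate that holds for every code with these parameters. The closest earlier result of this kind that we know is due to Linial and Samorodnitsky \cite{LS}: at a fixed rate above $1/2$, each weight is taken by a fraction $O(n^{-1/2})$ of the codewords. We need the sharp constant, at a rate tending to $1/2$.

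Upper bounds occupy Section 2 and lower bounds Section 3. Section 4 combines them and tabulates the resulting constants.

\section{Upper bounds}
Let $g_1,\dots,g_n\in V=\F_2^k$ be the columns of a generator matrix of $C$. We identify a codeword $c$ with a linear form on $V$, so that $c_e=c(g_e)$. Probabilities involving $c$ refer to a uniformly random codeword. The rank $\rk Q$ of a set $Q$ of coordinates is the rank of its columns. Put
$$Z=Z(c)=\{e:\ g_e\ne0,\ c_e=0\}.$$
The words vanishing on $Z$ form a space of dimension $k-\rk Z$. This gives the well-known criterion that $c$ is minimal if and only if $\rk Z=k-1$. We call $j=|Z|-(k-1)\ge0$ the {\bf excess} of a minimal word, and write $M_j(C)$ for the number of minimal words of excess $j$. If $C$ has $l$ zero columns, these words have weight $r+1-l-j$.

\subsection{A recurrence and the main bound}
We begin with an averaging argument of the kind used for Tur\'an densities in \cite{KNS}.

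\begin{thm}\label{rec}
Let $C$ be an $[n,k]$ code, let $1\le k'\le k$, and put $n'=k'+r$. There is an $[n',k']$ code $C'$, with $l$ zero columns say, such that
$$M(C)\le\sum_{j\ge0}M_j(C')\prod_{m=n'+1}^n\frac{m-l}{m-r-1+j}.$$
\end{thm}

\begin{proof}
Start from $C_n=C$. Suppose that $m>n'$ and that $C_m$ is an $[m,m-r]$ code with $l_m$ zero columns. Shortening at one of the other $m-l_m$ coordinates gives an $[m-1,m-1-r]$ code. Its minimal words are those of $C_m$ that vanish at that coordinate. A minimal word of weight $w$ survives exactly $m-l_m-w\ge1$ of these shortenings. Hence, for any function $f\ge0$ of the weight, one of the shortened codes $C_{m-1}$ satisfies
$$\sum_{c\text{ minimal in }C_m}f(w(c))\le\sum_{c\text{ minimal in }C_{m-1}}f(w(c))\,\frac{m-l_m}{m-l_m-w(c)}.$$
Iterate, starting with $f=1$, and put $C'=C_{n'}$. Zero columns remain zero, so $l_m\le l$. For a minimal word of $C'$ of weight $w$ and excess $j$ we have $m-l-w=m-r-1+j>0$. Replacing $l_m$ by $l$ can therefore only increase each factor.
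\end{proof}

\begin{cor}
For $2\le k\le n$ we have $M(n,k)\le\frac n{k-1}M(n-1,k-1)$. This implies the matroid bound and \eqref{old}.
\end{cor}

\begin{proof}
Take $k'=k-1$. Induction from $M(r+1,1)=1$ gives the matroid bound. Then \eqref{old} follows from $\frac n{k-1}=1+\frac{r+1}{k-1}$ and $\frac{r+1}{k-1}\binom{n-1}{k-2}=\binom{n-1}{k-1}$.
\end{proof}

Much more is gained by stopping near rate $1/2$. Put $\varepsilon_j=1$ if $r$ is even and $\varepsilon_j=1+(-1)^j$ if $r$ is odd, and define
$$U(n,k)=2^{-r}\sum_{j=0}^{r+1}\varepsilon_j\binom n{r+1-j}.$$

\begin{thm}\label{upper}
As $\min(k,r)\to\infty$ we have $M(n,k)\le(1+o(1))\,U(n,k)$.
\end{thm}

The proof takes the rest of this section.

\subsection{Four estimates}

\begin{lem}\label{rank}
For every set $Q$ of coordinates,
$$\Pr\Big(\rk(Z\cap Q)>|Q|/2+\sqrt{|Q|\ln n}\Big)\le n^{-2}.$$
\end{lem}

\begin{proof}
For $z\ge1$ we have $z^{\rk(Z\cap Q)}\le\sum_J(z-1)^{|J|}$, summed over the independent subsets $J$ of $Z\cap Q$. A given independent set $J$ lies in $Z$ with probability $2^{-|J|}$. So $\E z^{\rk(Z\cap Q)}\le((1+z)/2)^{|Q|}$. This is the generating function of a binomial variable, and the usual Chernoff--Hoeffding bound follows.
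\end{proof}

The next lemma is a character sum estimate in the spirit of \cite{LS}.

\begin{lem}\label{high}
Suppose that $2k\ge n$, and let $t_1,\dots,t_n$ be real numbers with $|\cos t_e|\le\beta$ and $|\sin t_e|\le\beta$ for all $e$, where $\beta\le1$. Then
$$\Big|\E\exp\Big(i\sum_et_e(-1)^{c_e}\Big)\Big|\le\beta^{2k-n}.$$
\end{lem}

\begin{proof}
Choose $Q_0$ maximizing $|Q_0|-2\rk Q_0$ and condition on the coordinates of $c$ in $Q_0$. The other coordinates are uniform on a coset of an $[n-|Q_0|,k-\rk Q_0]$ code. This does not decrease $2k-n$, and passing from the coset to the code only changes the signs of some $t_e$. By the maximality of $Q_0$, every set $Q$ of coordinates of the new code satisfies $|Q|\le2\rk Q$. So we may assume this of $C$.

By the matroid partition theorem \cite{E}, under this condition the coordinates split into two independent sets. Extend them to bases $B_1,B_2$. Then $|B_1\cap B_2|=2k-n$. Put $a_e(0)=\cos t_e$ and $a_e(1)=i\sin t_e$. The expectation equals $\sum_{u\in C^\perp}\prod_ea_e(u_e)$, so its modulus is at most
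$$\beta^{2k-n}\sum_{u\in C^\perp}\ \prod_{e\notin B_1}|a_e(u_e)|\prod_{e\notin B_2}|a_e(u_e)|.$$
A dual word is determined by its coordinates outside a basis, and $|a_e(0)|^2+|a_e(1)|^2=1$. By the Cauchy--Schwarz inequality the last sum is at most $1$.
\end{proof}

For a finite set $G$, let $G_\theta$ be the random subset that contains each element independently with probability $\theta$. The following lemma is proved by Talagrand's induction method \cite{T}.

\begin{lem}\label{down}
Let $\mathcal D$ be a nonempty family of subsets of $G$, closed under taking subsets. Let $d(J)$ be the least number of elements whose removal from $J$ leaves a member of $\mathcal D$. If $K\ge1$ and $0\le K\theta<1$, then
$$\E K^{d(G_\theta)}\le1/\Pr(G_{K\theta}\in\mathcal D).$$
\end{lem}

\begin{proof}
The case $G=\emptyset$ is clear. Otherwise fix $v\in G$. Let $\mathcal D_0$ and $\mathcal D_1$ consist of the sets $J\subseteq G\setminus\{v\}$ with $J\in\mathcal D$ and with $J\cup\{v\}\in\mathcal D$, respectively. Write their probabilities at density $K\theta$ as $a>0$ and $ab$, where $0\le b\le1$. Put $y=\min(K,1/b)$, with $y=K$ if $b=0$.

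By induction, the conditional expectation of $K^{d(G_\theta)}$ is at most $1/a$ given $v\notin G_\theta$. Given $v\in G_\theta$ it is at most $y/a$, since we may either remove $v$ or keep it. As $y-1\le y(1-b)\le K(1-b)$, we get
$$\E K^{d(G_\theta)}\le\frac{1+K\theta(1-b)}a\le\frac1{a(1-K\theta(1-b))}=\frac1{\Pr(G_{K\theta}\in\mathcal D)}.\qedhere$$
\end{proof}

Call a set $G$ of distinct nonzero binary vectors {\bf $\kappa$-stable} if, for every subspace $A$, it has at least $|G|-\kappa\dim A$ distinct nonzero images modulo $A$. The point of the next lemma is that the exponent of $\theta$ exceeds $2$. Its last step, from an expected nullity to a weight enumerator, is a simple substitute for an inequality of Samorodnitsky \cite{S}.

\begin{lem}\label{stable}
Let $G$ be $\kappa$-stable, with $\kappa\ge1$ and $|G|\le n$. For $0\le\theta<1/2$,
$$W_G(\theta):=\sum_{I\subseteq G,\ \sum_{v\in I}v=0}\theta^{|I|}\le\exp\big(90\kappa^2n\theta^{11/5}\big).$$
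\end{lem}

\begin{proof}
Write $\nul J=|J|-\dim\langle J\rangle$. For $0<\theta<1$ and $v\in G$, let $\pi_v$ be the probability that $v\in\langle G_\theta\setminus\{v\}\rangle$. The nullity of $J$ is at most the number of $v\in J$ with $v\in\langle J\setminus\{v\}\rangle$. Hence
\begin{equation}\label{nul}
\E\nul G_\theta\le\theta\sum_v\pi_v.
\end{equation}
Stability gives $|G\cap A|\le\kappa\dim A$ for every subspace $A$. So $\sum_v\pi_v\le\kappa n\theta$ and $\E\nul G_\theta\le\kappa n\theta^2$.

Let $J,J'$ be independent copies of $G_\theta$. Their union has density at most $2\theta$, and $\dim(\langle J\rangle\cap\langle J'\rangle)\le|J\cap J'|+\nul(J\cup J')$. Therefore
\begin{equation}\label{square}
\sum_v\pi_v^2\le\E\,|G\cap\langle J\rangle\cap\langle J'\rangle|\le\kappa(n\theta^2+4\kappa n\theta^2)\le5\kappa^2n\theta^2.
\end{equation}

Say that $J$ \emph{spoils} $v$ if, modulo $\langle J\rangle$, the vector $v$ is zero or equals another element of $G$. By stability $J$ spoils at most $2\kappa|J|$ elements. Put $\eta=\theta^{2/5}$, and let $G'$ be the set of $v$ that $G_\eta$ spoils with probability more than $1/2$. Then $|G'|\le4\kappa n\eta$.

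For $v\notin G'$, apply Lemma \ref{down} with $K=\eta/\theta$ to the family of subsets of $G\setminus\{v\}$ that do not spoil $v$. If $J\subseteq G\setminus\{v\}$ and $v\in\langle J\rangle$, then for every $u\in J$ the vector $v$ equals $0$ or $u$ modulo $\langle J\setminus\{u\}\rangle$. Thus $d(J)\ge2$, and Markov's inequality gives $\pi_v\le2K^{-2}=2\theta^{6/5}$. On $G'$ use \eqref{square} and the Cauchy--Schwarz inequality. Altogether
$$\sum_v\pi_v\le2n\theta^{6/5}+(20\kappa^3n^2\eta\theta^2)^{1/2}\le7\kappa^2n\theta^{6/5}.$$
By \eqref{nul}, $\E\nul G_\theta\le7\kappa^2n\theta^{11/5}$.

Now let $\theta<1/2$. Put $\mu=\E\nul G_{2\theta}$, $m=\lfloor2\mu\rfloor$ and $\mathcal D=\{J:\nul J\le m\}$. Since $\mu/(m+1)\le\min(\mu,1/2)$, we have $\Pr(G_{2\theta}\in\mathcal D)\ge1-\mu/(m+1)\ge4^{-\mu}$. A set $J$ has $2^{\nul J}$ subsets with sum zero, and $\nul J\le m+d(J)$. Lemma \ref{down} with $K=2$ gives
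$$W_G(\theta)=\E\,2^{\nul G_\theta}\le2^m4^\mu\le16^\mu.$$
Finally, $7\cdot2^{11/5}\ln16<90$.
\end{proof}

\subsection{Codes of rate close to one half}
In this subsection $C$ runs through a sequence of codes with $n\to\infty$ and $2k-n=O(\sqrt n)$. Put
$$\delta=n^{-1/60},\qquad h=n^{-1/5}.$$
Given a subspace $A$ of $V$, let
$$P=\{e:g_e\in A\},\qquad Y=\sum_{e\notin P}(-1)^{c_e}.$$
A {\bf class} is a maximal set of coordinates outside $P$ whose columns are congruent modulo $A$. A {\bf cell} is the set of all codewords with a given restriction to $A$. We choose $A$ so that $Y$ is nearly Gaussian on every cell.

\begin{lem}\label{cells}
Suppose that $M(C)>2^k/n^2$. For large $n$ there is a subspace $A$ containing $g_1+\dots+g_n$ with the following properties.
\begin{enumerate}
\item[(i)] Both $|P|$ and $\dim A$ are $O(n^{0.99})$, and every class has at most two elements.
\item[(ii)] For every cell, with $\sigma^2$ the variance of $Y$ on that cell, and for all complex $z$ with $|z|\le h$,
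$$\big|e^{-\sigma^2z^2/2}\,\E[e^{zY}\mid\text{cell}]-1\big|\le e^{\delta n|z|^2}-1.$$
\end{enumerate}
\end{lem}

\begin{proof}
Put $\kappa=n^{1/100}$, and let $G$ be the set of distinct nonzero images of the columns in $V/A$. Among the subspaces containing $g_1+\dots+g_n$, choose $A$ to minimize
$$|G|+\kappa\big(\dim A-|P|/3\big).$$
Comparison with larger subspaces shows that $G$ is $\kappa$-stable. No class has three or more elements, since adjoining one of its columns to $A$ would decrease $|G|$ without increasing the second term. Comparison with $\langle g_1+\dots+g_n\rangle$ gives
$$\dim A\le|P|/3+n/\kappa+1.$$
By Lemma \ref{rank} and the hypothesis, some minimal word has $\rk(Z\setminus P)\le(n-|P|)/2+\sqrt{n\ln n}$. It also has $k-1\le\dim A+\rk(Z\setminus P)$. Hence $|P|/2\le\dim A+O(\sqrt{n\ln n})$. Together with the displayed inequality, this proves (i).

A random word of a cell is $c_0+c'$, where $c_0$ is fixed and $c'$ is a uniform linear form on $V/A$. So $Y=\sum_{v\in G}b_v(-1)^{c'(v)}$, where $b_v$ is the sum of $(-1)^{c_0(g_e)}$ over the class of $v$. In particular $|b_v|\le2$. The signs $(-1)^{c'(v)}$ are uniform and pairwise independent, so $\sigma^2=\sum_vb_v^2$. Expanding the exponential gives
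$$\E[e^{zY}\mid\text{cell}]=\prod_{v\in G}\cosh(b_vz)\cdot\sum_{I\subseteq G,\ \sum_{v\in I}v=0}\ \prod_{v\in I}\tanh(b_vz).$$
The first factor is $\exp(\sigma^2z^2/2+O(n|z|^4))$. The second differs from $1$ by at most $W_G(3|z|)-1$. By Lemma \ref{stable}, $\ln W_G(3|z|)=O(n^{-1/50})\,n|z|^2$ for $|z|\le h$. Since $n^{-1/50}+h^2=o(\delta)$, this proves (ii).
\end{proof}

The two propositions below are trivial for codes with $M(C)\le2^k/n^2$. In their proofs we therefore take $A$ as in Lemma \ref{cells}. By Lemma \ref{rank} we may also restrict attention to the words with
\begin{equation}\label{regular}
\rk(Z\cap P)\le|P|/2+\sqrt{|P|\ln n}=|P|/2+o(\sqrt n).
\end{equation}

\begin{prop}\label{window}
If $(2k-n)/\sqrt n\to x\in\mathbb R$, then $M(C)\le(\Phi(-x)+o(1))\,2^k$.
\end{prop}

\begin{proof}
A minimal word has $k-1\le\rk(Z\cap P)+|Z\setminus P|$, and $|Z\setminus P|=(n-|P|+Y)/2$. With \eqref{regular} this gives
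\begin{equation}\label{Ylarge}
Y\ge(x-o(1))\sqrt n.
\end{equation}
Let $m$ be the number of classes of size two, and let $a$ be the number of these on which the two coordinates of $c$ agree. Then $a$ is constant on each cell, and $\sigma^2=n-|P|-2m+4a$.

On a cell, the number of classes meeting $Z$ has mean $(n-|P|-a)/2$ and variance at most $n/4$. For a minimal word this number is at least $k-1-\dim A=n/2-O(n^{0.99})$. Call a cell \emph{good} if $a\le n^{0.995}$. By Chebyshev's inequality, the other cells contain $o(2^k)$ minimal words in all.

Pass to a subsequence on which $1-2m/n\to\alpha\in[0,1]$. On good cells $\sigma^2/n\to\alpha$ uniformly. By Lemma \ref{cells}(ii), along any sequence of good cells $Y/\sqrt n$ converges in law to a centered normal variable of variance $\alpha$. If $\alpha=1$ or $x>0$, it follows that \eqref{Ylarge} has probability at most $\Phi(-x)+o(1)$ on every good cell, as required.

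Suppose finally that $\alpha<1$ and $x\le0$. Two coordinates of a random codeword differ with probability at most $1/2$, so $\E(m-a)\le m/2$. By Markov's inequality the good cells have total probability at most
$$\frac{m/2}{m-n^{0.995}}=\frac12+o(1)\le\Phi(-x)+o(1).\qedhere$$
\end{proof}

For $x=1$ we can treat each excess separately. The reason is that, among all centered normal densities, the one of variance $n$ is the largest at the point $\sqrt n$. Let $p_j$ be the proportion of all codewords with $|Z|\equiv k-1+j\pmod2$. It depends only on the parity of $j$, and $p_0+p_1=1$.

\begin{prop}\label{local}
Let $(2k-n)/\sqrt n\to1$ and $j_0=o(\sqrt n)$. Uniformly for $0\le j\le j_0$,
$$M_j(C)\le(2p_j+o(1))\,2^{-r}\binom n{r+1-j}.$$
\end{prop}

\begin{proof}
By Stirling's formula, $2^{-n}\binom n{r+1-j}\sim\sqrt{2/(\pi en)}$. So we must prove that
\begin{equation}\label{goal}
2^{-k}M_j(C)\le2p_j\sqrt{2/(\pi en)}+o(n^{-1/2}).
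\end{equation}
Put $X=2|Z|-n$ and $X_P=2|Z\cap P|-|P|$, so that $X=X_P+Y$. Note that $X=\sum_e\pm(-1)^{c_e}$, with the minus sign at the zero columns, and that $X_P$ is the part of this sum indexed by $P$.

A minimal word of excess $j$ has $X=v$, where $v=2(k-1+j)-n\sim\sqrt n$. It also has $|Z\cap P|-\rk(Z\cap P)\le|Z|-\rk Z=j$. So \eqref{regular} gives $X_P\le\xi$, where $\xi=2j_0+2\sqrt{|P|\ln n}=o(\sqrt n)$.

\emph{Step 1: a smooth cutoff.} Lemma \ref{high} need not apply to a single cell, so we impose the condition $X_P\le\xi$ by a weight on the whole code. Let $\zeta$ be a standard normal variable and put
$$\psi(y)=\Pr\big(-2n\le y+n^{1/3}\zeta\le\xi+n^{2/5}\big).$$
Then $0\le\psi\le1$. For large $n$ we have $\psi\ge1-1/n$ on $[-n,\xi]$ and $\psi\le1/n$ on $[\xi+2n^{2/5},\infty)$. Since $X-v$ is an even integer,
\begin{equation}\label{invert}
2^{-k}M_j(C)\le\frac1\pi\int_{-\pi/4}^{3\pi/4}\E\big[\psi(X_P)e^{it(X-v)}\big]\,dt+O(1/n).
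\end{equation}

\emph{Step 2: high frequencies.} The function $\psi$ is the convolution of a Gaussian density with the indicator of an interval of length at most $3n$. Hence $\psi(y)=\int q(\tau)e^{i\tau y}d\tau$ with $|q(\tau)|\le n\exp(-n^{2/3}\tau^2/2)$. Let $t$ be at distance at least $h/2$ from $\frac\pi2\mathbb Z$. For $|\tau|\le h/4$, Lemma \ref{high} gives
$$|\E e^{i\tau X_P+itX}|\le(\cos(h/4))^{2k-n}=\exp(-\Omega(n^{1/10})).$$
The integral of $|q|$ over $|\tau|>h/4$ is $\exp(-\Omega(n^{4/15}))$. So the integrand in \eqref{invert} is $O(1/n)$ at such $t$.

Let $\omega$ be the continuous function equal to $1$ on $[-h/2,h/2]$, equal to $0$ outside $[-h,h]$, and linear in between. Its transform $\hat\omega(y)=\int\omega(t)e^{ity}dt$ is real and satisfies $|\hat\omega(y)|\le\min(1,8/(hy^2))$. We may multiply the integrand in \eqref{invert} by $\omega(t)+\omega(t-\pi/2)$ at a cost of $O(1/n)$. This gives
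\begin{equation}\label{smooth}
2^{-k}M_j(C)\le\frac2\pi\,\E\big[\psi(X_P)\,\mathbf 1_{X\equiv v\ (\mathrm{mod}\ 4)}\,\hat\omega(X-v)\big]+O(1/n).
\end{equation}

\emph{Step 3: low frequencies.} On each cell $X_P$ is constant. So is $X$ modulo $4$, because the parity of the weight is $c(g_1+\dots+g_n)$. The cells with $X\equiv v\pmod4$ have total probability $p_j$. Those with $X_P\ge\xi+2n^{2/5}$ contribute $O(1/n)$ to \eqref{smooth}. On every other cell, $u=v-X_P\ge(1-o(1))\sqrt n$. Thus \eqref{goal} follows if, uniformly over these cells,
\begin{equation}\label{cellbound}
\E[\hat\omega(Y-u)\mid\text{cell}]\le(1+o(1))\sqrt{2\pi/(en)}.
\end{equation}

Suppose first that $\sigma^2\le n/\ln^2n$. Lemma \ref{cells}(ii) with $z=2n^{-1/2}\ln n$ gives $\E[e^{zY}\mid\text{cell}]=O(1)$. So $Y\ge\sqrt n/2$ has probability $O(1/n)$ on the cell. When $Y<\sqrt n/2$ we have $|\hat\omega(Y-u)|=O(n^{-4/5})$. Hence \eqref{cellbound} holds.

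Suppose now that $\sigma^2>n/\ln^2n$. For real $t$ with $|t|\le h$, Lemma \ref{cells}(ii) gives
$$\big|\E[e^{itY}\mid\text{cell}]-e^{-\sigma^2t^2/2}\big|\le\delta nt^2e^{-\sigma^2t^2/3}.$$
The integral of the right side is $O(\delta n\sigma^{-3})=o(n^{-1/2})$. The integral of $e^{-\sigma^2t^2/2}$ over $|t|\ge h/2$ is also $o(n^{-1/2})$. Up to such an error, the left side of \eqref{cellbound} therefore equals
$$\int_{\mathbb R}e^{-\sigma^2t^2/2-itu}\,dt=\frac{\sqrt{2\pi}}\sigma e^{-u^2/(2\sigma^2)}\le\frac{\sqrt{2\pi/e}}u,$$
where the maximum over $\sigma$ is attained at $\sigma=u$. This proves \eqref{cellbound}.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
It is enough to consider sequences along which $r$ has fixed parity and $(2k-n)/\sqrt n\to x\in[-\infty,\infty]$. For even $r$ we have $U(n,k)/2^k=2^{-n}\sum_{w\le r+1}\binom nw$. For odd $r$, Pascal's rule gives $U(n,k)/2^k=2^{1-n}\sum_{w\le r+1}\binom{n-1}w$. In both cases $U(n,k)/2^k\to\Phi(-x)$. The trivial bound settles $x=-\infty$, and Proposition \ref{window} settles finite $x$.

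Let $x=\infty$, and put
$$\rho=\frac rk,\qquad T=2^{-r}\binom n{k-1},\qquad\Lambda=(1-\rho)\sqrt r,\qquad j_0=\big\lceil\sqrt{r/\Lambda}\,\big\rceil.$$
Since $r\to\infty$ and $(k-r)/\sqrt r\to\infty$, we have $\Lambda\to\infty$. Also $j_0\to\infty$, $j_0=o(\sqrt r)$ and $(1-\rho)j_0\ge\sqrt\Lambda$. Now
\begin{equation}\label{ratio}
2^{-r}\binom n{r+1-j}=T\prod_{i=0}^{j-1}\frac{r+1-i}{k+i}\le(1+1/r)\rho^j\,T,
\end{equation}
and the two sides are asymptotically equal, uniformly for $j\le j_0$. As $\rho^{j_0}\to0$, we obtain
\begin{equation}\label{Uasym}
U(n,k)\sim\frac{(1+\rho)T}{1-\rho^2}\quad(r\text{ even}),\qquad U(n,k)\sim\frac{2T}{1-\rho^2}\quad(r\text{ odd}).
\end{equation}

Apply Theorem \ref{rec} to an optimal code, with $k'=r+\lceil\sqrt{2r}\,\rceil$. Then $(2k'-n')/\sqrt{n'}\to1$, and
\begin{equation}\label{reduced}
M(n,k)\le\prod_{m=n'+1}^n\Big(1-\frac lm\Big)\cdot\sum_{j\ge0}F(j)M_j(C'),\qquad F(j)=\prod_{m=n'+1}^n\frac m{m-r-1+j}.
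\end{equation}
Here $F(j)=\binom n{r+1-j}/\binom{n'}{r+1-j}$ for $j\le r+1$. The function $F$ is decreasing, and for $j\le j_0$ and large $r$,
$$\frac{F(j+1)}{F(j)}=\frac{k'+j}{k+j}\le1-\frac{1-\rho}2.$$
Stirling's formula gives $2^{k'}F(0)=O(T\sqrt r)$. So the terms with $j>j_0$ add up to at most
$$2^{k'}F(j_0)=O\Big(\Lambda e^{-\sqrt\Lambda/2}\,\frac T{1-\rho}\Big)=o\Big(\frac T{1-\rho^2}\Big).$$
For the other terms use Proposition \ref{local} and \eqref{ratio}. With $p_0,p_1$ referring to $C'$, we find
$$\sum_{j\ge0}F(j)M_j(C')\le(2p_0+2p_1\rho+o(1))\,\frac T{1-\rho^2}.$$

We always have $2p_0+2p_1\rho\le2$, which by \eqref{Uasym} settles odd $r$. Let $r$ be even. If $l=0$, then $p_0$ is the proportion of words of odd weight in $C'$. So $p_0\le1/2$ and $2p_0+2p_1\rho\le1+\rho$. If $l\ge1$, the first product in \eqref{reduced} is at most $n'/n\sim2\rho/(1+\rho)$, and $4\rho/(1+\rho)\le1+\rho$. In both cases \eqref{Uasym} completes the proof. \qed

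\section{Lower bounds}
Put $\gamma_j=\prod_{i>j}(1-2^{-i})$, so that $\gamma_0=0.2887\ldots\le\gamma_j<1$. Define
$$L(n,k)=2^{-r}\sum_{j=0}^{r+1}\varepsilon_j\gamma_j\binom n{r+1-j}.$$
With every $\varepsilon_j$ replaced by $1$, this is the random coding bound of \cite{AB}, up to a factor $1+o(1)$ as $\min(k,r)\to\infty$. For even $r$ the next result is therefore theirs. For odd $r$ we run their argument on even codes.

\begin{prop}\label{lower}
As $\min(k,r)\to\infty$ we have $M(n,k)\ge(1-o(1))\,L(n,k)$.
\end{prop}

\begin{proof}
Let $H$ be a uniformly random binary $r\times n$ matrix, except that for odd $r$ its first row is all ones. Fix a set $S$ of $w=r+1-j\ge1$ coordinates, with $j$ even if $r$ is odd. It supports a minimal word of $\ker H$ exactly when its first $w-1$ columns are independent and the last is their sum. This has probability
$$2^{-r}\prod_{i=j+1}^r(1-2^{-i})\quad(r\text{ even}),\qquad2^{1-r}\prod_{i=j+1}^{r-1}(1-2^{-i})\quad(r\text{ odd}),$$
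which is at least $2^{-r}\varepsilon_j\gamma_j$.

Given such columns on $S$, the other $k-1+j$ columns are independent and uniformly distributed in the $j$-dimensional quotient by the span of $S$. So $H$ has rank $r$ with conditional probability at least $1-2^{1-k}$. Summing over $S$ gives
$$M(n,k)\ge(1-2^{1-k})\big(L(n,k)-2^{1-r}\big),$$
where the subtraction removes the term $w=0$. The term $w=2$ shows that $2^{1-r}=o(L(n,k))$.
\end{proof}

\section{Evaluating $M(n,k)$}
\subsection{Exact asymptotics}
\begin{thm}\label{exact}
If $k\to\infty$ and $k\le n/2+o(n)$, then
$$M(n,k)\sim2^{k-n}\sum_{w=0}^{n-k+1}\binom nw.$$
\end{thm}

\begin{proof}
Here $r\to\infty$, so Theorem \ref{upper} and Proposition \ref{lower} apply. Put $b_j=\binom n{r+1-j}$. We claim that $\max_jb_j=o(\sum_jb_j)$. If $r+1\ge n/2$, the sum is at least $2^{n-1}$ and the claim is clear. Otherwise the maximum is $b_0$, and $b_j/b_0\to1$ for each fixed $j$ because $r/k\to1$.

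Now $\sum_j(-1)^jb_j=\binom{n-1}{r+1}\le b_0$. Also $1-\gamma_j\le2^{-j}$, so $\sum_j(1-\gamma_j)b_j\le2\max_jb_j$. Hence $U(n,k)$ and $L(n,k)$ are both asymptotic to $2^{-r}\sum_jb_j$.
\end{proof}

\begin{cor}
Let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $(2k-n)/\sqrt n\to x\in\mathbb R$, then $M(n,k)\sim\Phi(-x)\,2^k$.
\item[(ii)] If $(2k-n)/\sqrt n\to\infty$ and $2k-n=o(n)$, then
$$M(n,k)\sim\frac k{2k-n}\,2^{k-n}\binom n{k-1}.$$
\end{enumerate}
\end{cor}

\begin{proof}
We have just seen that $M(n,k)\sim U(n,k)$. Use the central limit theorem for (i) and \eqref{Uasym} for (ii).
\end{proof}

Asymptotically optimal codes need not look random. Doubling every edge of a cycle of length $m$ gives a $[2m,m+1]$ cycle code with $2^m+m$ minimal words \cite{AADST2}, and this attains (i) at $x=0$. Half of all its words have the same weight. Codes of this kind are the reason for allowing classes of size two in Lemma \ref{cells}.

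\subsection{Table for rates above one half}
We always have $U(n,k)/L(n,k)\le1/\gamma_0<3.47$. To compute this ratio at a given rate we use Euler's identity
$$\Gamma(z):=\sum_{j\ge0}\gamma_jz^j=\frac1{1-z}\prod_{i\ge1}\frac{1-2^{-i}}{1-2^{-i}z}\qquad(|z|<1).$$

\begin{cor}\label{fixed}
Let $r\to\infty$ and $k/n\to R\in(1/2,1]$. Put $\rho=(1-R)/R$ and $T=2^{-r}\binom n{k-1}$. Then
\begin{align*}
\Gamma(\rho)-o(1)&\le\frac{M(n,k)}T\le\frac1{1-\rho}+o(1)&&(r\text{ even}),\\
\Gamma(\rho)+\Gamma(-\rho)-o(1)&\le\frac{M(n,k)}T\le\frac2{1-\rho^2}+o(1)&&(r\text{ odd}).
\end{align*}
\end{cor}

\begin{proof}
Apply Theorem \ref{upper} and Proposition \ref{lower}, and take limits term by term. This is justified by \eqref{ratio} and dominated convergence.
\end{proof}

In each line the ratio of the two constants tends to $1$ as $R$ decreases to $1/2$. Table \ref{tab} lists some values. The random coding bound is asymptotic to $\Gamma(\rho)T$, and the product formula shows that $\Gamma(-\rho)>0$. So, along odd $r$, that bound is not asymptotically exact at any rate $R>1/2$.

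\begin{table}[ht]
\small
\begin{tabular}{|c|c|c|}
\hline
$R$ & $r$ even & $r$ odd\\
\hline
$0.51$ & 23.96--25.50 & 24.03--26.01\\
$0.55$ & 4.18--5.50 & 4.25--6.05\\
$0.6$ & 1.85--3.00 & 1.95--3.60\\
$2/3$ & 1.00--2.00 & 1.12--2.67\\
$0.8$ & 0.50--1.33 & 0.68--2.13\\
$1$ & 0.29--1.00 & 0.58--2.00\\
\hline
\end{tabular}
\medskip
\caption{The limiting bounds on $2^rM(n,k)/\binom n{k-1}$ from Corollary \ref{fixed}, rounded to two decimals. On this scale the matroid bound is $2^r$.}\label{tab}
\end{table}

\section{Conclusion and open problems}
We have determined $M(n,k)$ asymptotically for $k\to\infty$ with $k\le n/2+o(n)$, and to within a factor $3.47$ whenever $k$ and $n-k$ are both large. The remaining gap comes from the factors $\gamma_j$. In a random code, a word of weight $r+1-j$ is minimal with probability about $\gamma_j$, and our upper bound does not detect this loss. We conjecture that $M(n,k)\sim L(n,k)$ whenever $\min(k,n-k)\to\infty$. It would also be useful to have explicit error terms in Theorem \ref{upper} that are small at moderate lengths.

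\end{document}
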